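\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ep}{\varepsilon}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Second-Order Coverage of the Sandwich Likelihood\\ in Bayesian Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sandwich likelihood for Bayesian quantile regression can be centred at the posterior mean or at the classical regression quantile, and it can be built with any asymmetric Laplace scale. These choices are equivalent to first order. We show that they determine a coverage error of order $n^{-1/2}$ in two-sided intervals, and we compute it. Under a mild design condition, the posterior mean gives the higher coverage at every scale, though not always the more accurate coverage. A scalar correction computed from the same posterior reduces the error to order $n^{-1}$, up to logarithms, for bounded designs with heteroscedastic errors.
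\end{abstract}

\section{Introduction}
Linear quantile regression describes the $\tau$th quantile of independent responses $Y_1,\dots,Y_n$ by $x_i^T\beta$, with $x_i\in\R^p$. The estimator of Koenker and Bassett (1978) is
\begin{equation}\label{qr}
\beta_n^M\in\arg\min_\beta\sum_{i=1}^n\rho_\tau(Y_i-x_i^T\beta),\qquad \rho_\tau(u)=u\{\tau-I(u\le0)\}.
\end{equation}
Yu and Moyeed (2001) obtained a Bayesian version by adopting as a working model the asymmetric Laplace density (ALD)
\begin{equation}\label{ald}
\sigma^{-1}\tau(1-\tau)\exp\{-\rho_\tau(y-x_i^T\beta)/\sigma\}.
\end{equation}
The resulting credible intervals generally have the wrong coverage. Building on M\"uller (2013), Sriram (2015) repaired them by forming a sandwich matrix from the posterior covariance and using it in a second, normal likelihood. Yang, Wang and He (2016) use the same matrix in a Wald interval; see also Chernozhukov and Hong (2003).

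Sriram considered two centres for the normal likelihood: the posterior mean (method SLBA) and $\beta_n^M$ (method SLQR). He proved them asymptotically equivalent, found SLBA better in simulations, and explained this by its use of prior information. Yet a difference persists under a nearly flat prior. In his Table 2(a), SLBA covers more often than SLQR in 19 of 24 cells and less often in one. The scale $\sigma$ also disappears from the limit theory, but Ji, Lee and Rabe-Hesketh (2024) found the adjustment sensitive to it. They recommend instead the infinitesimal jackknife (IJ) of Giordano and Broderick (2024).

This paper asks how the centre and the scale affect coverage. With $z=\Phi^{-1}(1-\alpha/2)$, we show that the leading coverage errors of the two-sided intervals of level $1-\alpha$ are
\[
\text{SLBA:}\quad \frac{z\phi(z)}{\sqrt n}\Big(K_1\sqrt\sigma-\frac{B}{\sqrt\sigma}\Big),
\qquad\qquad
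\text{SLQR and IJ:}\quad -\frac{z\phi(z)}{\sqrt n}\,\frac{B}{\sqrt\sigma}.
\]
The constants are explicit and do not depend on the prior. We have $K_1>0$, while $B$ can have either sign. We then remove the error of SLBA by rescaling the sandwich, which leaves $O(n^{-1}\log^Cn)$ at every fixed $\sigma$.

To our knowledge, only first-order validity was known for these Bayesian intervals, including the extension to shrinkage priors by Li and He (2021). The closest higher-order results are frequentist. For one sample, Hall and Sheather (1988) obtained coverage error $n^{-2/3}$ with a tuned sparsity estimate, and Hall and Martin (1991) found error $n^{-1/2}$ with the bootstrap variance. For fixed regression designs satisfying a Cram\'er-type condition, Portnoy (2012) obtained $O(n^{-2/3}\log n)$, without constants, and noted that higher-order differences give nearly $n^{-4/5}$. Horowitz (1998) reached $O(n^{-\gamma})$, with $\gamma<1$ close to one, by bootstrapping a smoothed median regression. That result uses a random design, a high-order kernel and a correspondingly smooth density. Whang (2006) and Kaplan and Sun (2017) give refinements for smoothed tests of the whole vector $\beta$. Our corrected interval treats a single contrast conditionally on the design. It needs no resampling, bandwidth selection or Cram\'er condition, and only a Lipschitz derivative for the error densities.

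Section \ref{method} describes the method and Section \ref{theory} gives the results. Section \ref{examples} contains examples and a comparison with Sriram's simulations.

\section{The Corrected Sandwich Likelihood Method}\label{method}
Fix $p$, $\tau$, $\sigma$, $\alpha$ and a vector $a\ne0$. The covariates are non-random, the errors $Z_i=Y_i-x_i^T\beta_0$ are independent with $P(Z_i\le0)=\tau$, and the target is $a^T\beta_0$. Let $f_i$ be the density of $Z_i$ at zero, and put
\[
v=\tau(1-\tau),\qquad S_n=\frac1n\sum_ix_ix_i^T,\qquad V=\frac1n\sum_if_ix_ix_i^T .
\]
These matrices need not converge. For a positive definite matrix $A$, define $\Sigma(A)=vAS_nA$, $s(A)^2=a^T\Sigma(A)a$, and the following functions of $A$:
\begin{gather*}
\ell_i=\frac{x_i^TAa}{s(A)},\qquad c_i=\frac{x_i^T\Sigma(A)a}{s(A)},\qquad d_i^2=x_i^T\Sigma(A)x_i,\qquad r_i=(x_i^TAx_i)^{1/2},\\
\omega_i=\ell_i^2\Big\{1-\frac{(1+z^2)c_i^2-d_i^2}{2\sigma r_i^2}\Big\}.
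\end{gather*}
When no argument is shown, they are evaluated at $A=V^{-1}$. Thus $\Sigma$ is the usual sandwich matrix. The constants in our expansions are
\begin{gather}
K_1=\frac1{n\sqrt\pi}\sum_if_i\ell_i^2r_i,\qquad
K_2=\frac1{2n\sqrt\pi}\sum_i\frac{f_i\ell_i^2c_i^2}{r_i},\qquad
K_3=\frac1{2n\sqrt\pi}\sum_i\frac{f_i\ell_i^2d_i^2}{r_i},\nonumber\\
B=(1+z^2)K_2-K_3,\qquad
\kappa=K_1\sqrt\sigma-\frac B{\sqrt\sigma}=\frac{\sqrt\sigma}{n\sqrt\pi}\sum_if_ir_i\omega_i.\label{kappa}
\end{gather}

Two observations explain their form.
\begin{enumerate}
\item[(a)] The posterior smooths the $i$th loss over a window of width $r_i\sqrt{\sigma/n}$. This makes its mean less variable than $\beta_n^M$ and produces $K_1$. The same effect is known for kernel smoothing (Falk, 1984; Kaplan and Sun, 2017).
\item[(b)] Only about $\sqrt n$ observations fall in these windows. The posterior covariance therefore has relative variance of order $n^{-1/2}$, which produces $B$.
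\end{enumerate}

Let $\pi_0$ be the prior density. The corrected method, denoted SLC, has three steps.
\begin{itemize}
\item[] {\bf Step 1.} (ALD step) Form the posterior $\Pi_n$ from \eqref{ald} and $\pi_0$. Write its mean as $\tilde\beta_n$ and its covariance as $\sigma V_n^{-1}/n$. Put $\Sigma_n=\Sigma(V_n^{-1})$.
\item[] {\bf Step 2.} (Correction step) With $q_i=\Pi_n(x_i^T\beta>Y_i)$, compute
\[
k_n=\frac1n\sum_{i=1}^nq_i(1-q_i)\,\omega_i(V_n^{-1}).
\]
\item[] {\bf Step 3.} (Sandwich step) Combine $\pi_0$ with the likelihood $\tilde\beta_n\sim N(\beta,e^{-k_n}\Sigma_n/n)$, and report the equal-tailed $1-\alpha$ credible interval for $a^T\beta$.
\end{itemize}

\begin{remark}
SLBA is the case $k_n=0$.\footnote{We use the normal density, as the proofs of Sriram (2015) do. His displayed definition omits the factor $1/2$ in the exponent.} SLQR also replaces $\tilde\beta_n$ by $\beta_n^M$ in Step 3, with ties in \eqref{qr} broken lexicographically. The Wald interval is $a^T\tilde\beta_n\pm z(a^T\Sigma_na/n)^{1/2}$. The IJ interval has the same centre and uses the variance $\frac n{n-1}\sum_i(\gamma_i-\bar\gamma)^2$, where $\gamma_i=\sigma^{-1}\mathrm{Cov}_{\Pi_n}\{a^T\beta,\rho_\tau(Y_i-x_i^T\beta)\}$.
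\end{remark}

\begin{remark}
Step 2 needs no further sampling, since $q_i$ is estimated by the fraction of posterior draws whose plane passes above observation $i$. Our results concern exact posterior quantities and ignore Monte Carlo error.
\end{remark}

\section{Theoretical Results}\label{theory}
The prior may be improper, and the covariates may be discrete or continuous. No moments of the errors are required.
\begin{itemize}
\item[] {\bf Assumption 1.} $\pi_0$ is bounded, and is positive and twice continuously differentiable near $\beta_0$.
\item[] {\bf Assumption 2.} For some $M$, we have $M^{-1}\le|x_i|\le M$ for all $i$, and the eigenvalues of $S_n$ are at least $M^{-1}$ for large $n$.
\item[] {\bf Assumption 3.} On a fixed neighbourhood of zero, each $Z_i$ has a density $p_i$ with $M^{-1}\le p_i\le M$, $|p_i'|\le M$ and $p_i'$ Lipschitz with constant $M$.
\end{itemize}

Write $\ep=n^{-1/2}$ and $\lambda=\log n$. The symbol $\Ot(b_n)$ denotes a quantity bounded by $b_n\lambda^C$ for some constant $C$ and all large $n$, uniformly in $i$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We rescale $a$ so that $s=1$; then $|a|$ stays bounded away from zero and infinity.

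We use the local coordinates $\theta=(\beta-\beta_0)/\ep$, $\hat\theta=(\beta_n^M-\beta_0)/\ep$ and $\zeta_i=Z_i/\ep$. Put $\psi_i=\tau-I(Z_i\le0)$, $W=\ep\sum_i\psi_ix_i$, and
\begin{align*}
L(\theta)&=\sum_i\{\rho_\tau(Z_i-\ep x_i^T\theta)-\rho_\tau(Z_i)\}=\ep\sum_i\int_0^{x_i^T\theta}\{I(\zeta_i\le u)-\tau\}\,du,\\
L_w(\theta)&=\tfrac12\theta^TV\theta-w^T\theta .
\end{align*}
Let $\B=\{|\theta|\le\lambda\}$. Call $i$ \emph{near} if $|\zeta_i|\le M\lambda$, and \emph{far} otherwise. The \emph{reduced data} record $Z_i$ for near $i$ and only its sign for far $i$. They determine $L$ on $\B$.

For $\Lambda\in C(\B)$, let $\langle\cdot\rangle_{\Lambda,t}$ be expectation under the density proportional to $e^{-\Lambda/t}$ on $\B$. Define
\[
m_t(\Lambda)=\langle a^T\theta\rangle_{\Lambda,t},\qquad A(\Lambda)=\sigma^{-1}\mathrm{Cov}_{\Lambda,\sigma}(\theta),\qquad U(\Lambda)=s(A(\Lambda)).
\]
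In such functionals, $s(\cdot)$ and $\omega_i(\cdot)$ are modified outside a small ball of fixed radius around $V^{-1}$, so that they are smooth and bounded with bounded derivatives, and $s\ge1/2$.

Call a functional $F$ on $C(\B)$ \emph{regular} if it is unchanged by adding constants to $\Lambda$ and, for each $k\ge0$, its derivative $D^kF(\Lambda)$ is a signed measure on $\B^k$ of total variation $\Ot(1)$, uniformly in $\Lambda$. We write $D^kF[J]$ for the integral of a kernel $J$ against this measure. The derivatives of $\langle q\rangle_{\Lambda,t}$ are joint cumulants times powers of $-1/t$. Hence $\langle q\rangle_{\Lambda,t}$ is regular when $\sup_\B|q|$ and $1/t$ are $\Ot(1)$. Regularity is preserved by products, and by smooth maps that are $\Ot(1)$ together with their derivatives. Call $F$ \emph{even} or \emph{odd} according to its behaviour under $\Lambda(\theta)\mapsto\Lambda(-\theta)$. Thus $m_t$ is odd, while $A$ and $U$ are even.

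The first lemma localizes the problem. All lemmas are proved in the Appendix.

\begin{lemma}\label{local}
Under Assumptions 2 and 3, the following hold w.o.p.
\begin{enumerate}
\item[(a)] $|W|\le\lambda^{2/3}$, there are $\Ot(1/\ep)$ near indices, and $\sup_\B|L-L_W|=\Ot(\ep^{1/2})$. Outside $\B$, $L(\theta)\ge c\lambda|\theta|$ for a constant $c>0$.
\item[(b)] $\hat\theta=V^{-1}W+\Ot(\ep^{1/2})$. Replacing one $Z_i$ by an independent copy moves $\hat\theta$ by $\Ot(\ep)$.
\item[(c)] For $t=\lambda^{-j}$ with $j>0$ fixed, $|a^T\hat\theta-m_t(L)|\le\delta:=\lambda^{C_0}\ep^{1/2}t^{1/4}$, where $C_0$ does not depend on $j$.
\end{enumerate}
\end{lemma}

The next two lemmas expand expectations of regular functionals. Let $N\sim N(0,vS_n)$ and
\[
\K(\theta,\theta')=\frac1{12n}\sum_if_i\,|x_i^T(\theta-\theta')|^3 .
\]

\begin{lemma}\label{expand}
Let Assumptions 2 and 3 hold.
\begin{enumerate}
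\item[(a)] If $F$ is regular, then $EF(L)=EF(L_N)+\Ot(\ep)$. In particular $EF(L)=\Ot(\ep)$ if $F$ is odd.
\item[(b)] If $F$ is regular and even, then $EF(L)=EF(L_N)+\frac\ep2E\,D^2F(L_N)[\K]+\Ot(\ep^2)$.
\item[(c)] If $F_{i,u}$ is regular uniformly in $(i,u)$, measurable in $u$, and zero for $|u|>M\lambda$, then
\[
EF_{i,\zeta_i}(L)=\ep f_i\,E\int F_{i,u}(L_N)\,du+\Ot(\ep^2).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{gauss}
Let Assumptions 2 and 3 hold, with $|w|\le\lambda^{2/3}$, $t\le\sigma$ and $1/t=\Ot(1)$. At $L_w$, up to negligible errors, $m_t=a^TV^{-1}w$, $A=V^{-1}$, $U=1$, and
\begin{gather*}
(Dm_t\otimes Dm_t)[\K]=-K_1\sqrt t,\qquad (Dm_t\otimes DU)[\K]=0,\qquad D^2m_t[\K]=0,\\
(DU\otimes DU)[\K]=K_2/\sqrt\sigma,\qquad D^2U[\K]=(K_3-K_2)/\sqrt\sigma .
\end{gather*}
\end{lemma}

To express the intervals through such functionals, define
\begin{align*}
J_{i,u}(\Lambda)&=\langle I(x_i^T\theta>u)\rangle_{\Lambda,\sigma}\,\langle I(x_i^T\theta\le u)\rangle_{\Lambda,\sigma}\,\omega_i(A(\Lambda)),\\
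J'_{i,u}(\Lambda)&=\big[\sigma^{-1}\mathrm{Cov}_{\Lambda,\sigma}\{a^T\theta,\rho_\tau(u-x_i^T\theta)\}\big]^2-\{\tau-I(u\le0)\}^2\{x_i^TA(\Lambda)a\}^2 .
\end{align*}
Both families satisfy the hypotheses of Lemma \ref{expand}(c).

\begin{lemma}\label{ends}
Under Assumptions 1 to 3, each of the five intervals has, in local coordinates and w.o.p., endpoints $T\pm H+\Ot(\ep^2)$, where
\[
T=T_0+\ep F_+(L),\qquad H=z\{U(L)+\ep F_-(L)+R/2\}.
\]
Here $F_+$ is regular and even, and $F_-$ is regular and odd. The centre $T_0$ is $a^T\hat\theta$ for SLQR and $m_\sigma(L)$ otherwise. The term $R$ is zero for SLBA, SLQR and Wald. For the other two intervals it is $\Ot(\ep)$ w.o.p., and is given by
\[
R_{\rm SLC}=-\frac{U(L)}n\sum_iJ_{i,\zeta_i}(L),\qquad
R_{\rm IJ}=\frac1{nU(L)}\sum_i\big[(2\tau-1)\psi_i\{x_i^TA(L)a\}^2+J'_{i,\zeta_i}(L)\big].
\]
\end{lemma}

Coverage is not a smooth function of $(T,H)$, and $W$ may have a lattice distribution. We deal with this by changing the error laws to ones that contain a normal component. Equivariance then passes that component to the centre of the interval.

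Fix an even Schwartz function $\varkappa$ whose Fourier transform equals one on $[-1,1]$, and put
\[
\Psi(y,h)=\int_{\lambda(y-h)}^{\lambda(y+h)}\varkappa(u)\,du .
\]
This function is bounded and even in $y$, and its derivatives are $\Ot(1)$. If $\xi$ is a centred normal variable with variance bounded away from zero, then
\begin{equation}\label{band}
E\Psi(y+\xi,h)-P(|y+\xi|\le h)\ \text{ and its derivatives are negligible,}
\end{equation}
uniformly in $y$ and $h\ge0$. Indeed, the Fourier transform in $y$ of the difference vanishes on $[-\lambda,\lambda]$ and has Gaussian decay outside.

\begin{lemma}\label{smooth}
Let Assumptions 1 to 3 hold. There are $\nu>0$ and a product law $Q$ under which each $Z_i$ is the sum of a $N(0,\nu^2)$ variable and an independent variable, $Q(Z_i\le0)=\tau$, and Assumption 3 holds with the same $f_i$ and possibly other constants. For each of the five intervals,
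\[
P(\text{the interval covers }a^T\beta_0)=E_Q\Psi(T,H)+\Ot(\ep^2).
\]
Moreover, under $P$ each local endpoint lies in $[-b,b]$ with probability $O(b)+\Ot(\ep^2)$.
\end{lemma}

The estimator $\hat\theta$ is not a regular functional, and SLQR alone needs a further assumption.
\begin{itemize}
\item[] {\bf Assumption 4.} One of the following holds.
\item[] (a) For each $n$ there is a matrix $D_n$ with $f_ix_i=D_nx_i$ for all $i\le n$.
\item[] (b) For some $k$, all $x_i$ lie in $\mathbb Z^k\times\R^{p-k}$. For all $\eta,b>0$ and large $n$, $n^{-1}\sum_i\sin^2(\xi^Tx_i/2)$ is bounded away from zero over $\xi\in[-\pi,\pi]^k\times[-n^b,n^b]^{p-k}$ with $|\xi|\ge\eta$.
\end{itemize}
Part (a) covers every design when the $f_i$ are equal, and also heteroscedastic one-way layouts. Part (b) holds almost surely for bounded i.i.d.\ rows whose first $k$ coordinates have support generating $\mathbb Z^k$ and whose other coordinates have a joint density. In that case $E\sin^2(\xi^Tx_1/2)$ is continuous, is positive for $\xi\ne0$ in the stated range, and tends to $1/2$ at infinity. Hoeffding's inequality on a grid of polynomial size gives the claim. In particular, (b) covers Sriram's simulation design.

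\begin{lemma}\label{anc}
Let Assumptions 2 to 4 hold, and let $t$ and $\delta$ be as in Lemma \ref{local}(c). Let $\Delta$ be $\{a^T\hat\theta-m_t(L)\}/\delta$, clipped to $[-1,1]$. Then, for large $n$,
\[
|E_Q\,\Delta\,\Psi_y(a^T\hat\theta,z)|\le\lambda^{C_1}\ep^{1/2},
\]
where $C_1$ does not depend on $j$.
\end{lemma}

Our first theorem treats the sandwich centred at the posterior mean.

\begin{theorem}\label{thm1}
Under Assumptions 1 to 3, the SLBA and Wald intervals have coverage
\[
1-\alpha+\frac{z\phi(z)}{\sqrt n}\Big(K_1\sqrt\sigma-\frac B{\sqrt\sigma}\Big)+\Ot(n^{-1}).
\]
\end{theorem}
\begin{proof}
We prove that, for $t$ as in Lemma \ref{gauss},
\begin{equation}\label{twoscale}
E_Q\Psi\big(m_t+\ep F_+,\,zU+z\ep F_-\big)(L)=1-\alpha+\ep z\phi(z)\Big(K_1\sqrt t-\frac B{\sqrt\sigma}\Big)+\Ot(\ep^2).
\end{equation}
The theorem is the case $t=\sigma$, by Lemmas \ref{ends} and \ref{smooth}.

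Put $F=\Psi(m_t,zU)$. The integrand in \eqref{twoscale} equals $F+\ep(\Psi_yF_++z\Psi_hF_-)+\Ot(\ep^2)$, with the derivatives of $\Psi$ taken at $(m_t,zU)$. The bracket is regular and odd, so this term contributes $\Ot(\ep^2)$ by Lemma \ref{expand}(a). The functional $F$ is regular and even, so Lemma \ref{expand}(b) applies to it.

The variable $a^TV^{-1}N$ is standard normal. By \eqref{band}, at $(a^TV^{-1}N,z)$ we have, up to negligible errors,
\[
E\Psi=1-\alpha,\qquad E\Psi_h=2\phi(z),\qquad E\Psi_{yy}=E\Psi_{hh}=-2z\phi(z).
\]
The chain rule and Lemma \ref{gauss} now give, to the same accuracy,
\[
\tfrac12E\,D^2F(L_N)[\K]=z\phi(z)\Big(K_1\sqrt t-\frac{z^2K_2}{\sqrt\sigma}+\frac{K_3-K_2}{\sqrt\sigma}\Big),
\]
which proves \eqref{twoscale}.
\end{proof}

The next theorem shows that changing the centre and changing the variance estimate remove the same term.

\begin{theorem}\label{thm2}
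The SLQR interval under Assumptions 1 to 4, and the IJ interval under Assumptions 1 to 3, have coverage
\[
1-\alpha-\frac{z\phi(z)}{\sqrt n}\,\frac B{\sqrt\sigma}+o(n^{-1/2}).
\]
In particular, SLBA has strictly higher coverage than either for all large $n$.
\end{theorem}
\begin{proof}
For SLQR take $t=\lambda^{-j}$. W.o.p., $T=m_t(L)+\ep F_+(L)+\delta\Delta$ and $H=z+\Ot(\ep^{1/2})$. Taylor's formula gives
\[
\Psi(T,H)=\Psi(m_t+\ep F_+,H)+\delta\Delta\,\Psi_y(a^T\hat\theta,z)+O(\lambda^C\ep^{1/2}\delta),
\]
with $C$ free of $j$. By \eqref{twoscale} and Lemma \ref{anc}, the expectation under $Q$ is
\[
1-\alpha-\ep z\phi(z)B/\sqrt\sigma+O(\ep\lambda^{C'-j/4})+\Ot(\ep^2),
\]
with $C'$ free of $j$. Choose $j>4C'$ and apply Lemma \ref{smooth}.

For IJ, Lemmas \ref{local}, \ref{ends} and \ref{smooth} show that its coverage minus that of the Wald interval is
\begin{equation}\label{ij}
\frac z2E_Q\Big[\Psi_h(m_\sigma,z)\Big\{\frac{2\tau-1}n\sum_i\psi_i\ell_i^2+\frac1n\sum_iJ'_{i,\zeta_i}(L)\Big\}\Big]+\Ot(\ep^{3/2}).
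\end{equation}
In the term with the first sum, replacing $m_\sigma$ by $a^TV^{-1}W=\ep\sum_i\ell_i\psi_i$ costs $\Ot(\ep^{3/2})$. Expanding in $\psi_i$ gives
\[
E_Q\,\psi_i\Psi_h(a^TV^{-1}W,z)=\ep v\ell_iE_Q\Psi_{hy}(a^TV^{-1}W,z)+\Ot(\ep^2).
\]
This is $\Ot(\ep^2)$ by the normal approximation \eqref{lind} in the Appendix, because $\Psi_{hy}$ is odd in $y$.

For the second sum, put $q(u)=\Phi\{(x_i^TV^{-1}w-u)/(\sqrt\sigma r_i)\}$ with $|w|\le\lambda^{2/3}$. Gaussian integration by parts gives, up to a negligible error,
\[
J'_{i,u}(L_w)=\ell_i^2\big[\{q(u)-\tau\}^2-\{I(u\le0)-\tau\}^2\big].
\]
Since $\int\Phi(1-\Phi)=1/\sqrt\pi$,
\begin{equation}\label{qint}
\int q(1-q)\,du=r_i\sqrt{\sigma/\pi},\qquad\int\{q(u)-I(u\le0)\}\,du=x_i^TV^{-1}w.
\end{equation}
Hence $\int J'_{i,u}(L_w)\,du=\ell_i^2\{-r_i\sqrt{\sigma/\pi}+(1-2\tau)x_i^TV^{-1}w\}$ up to a negligible error. The last term is odd in $w$. By Lemma \ref{expand}(c), \eqref{ij} therefore equals $-\ep z\phi(z)K_1\sqrt\sigma+\Ot(\ep^{3/2})$, as required.

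Finally, $K_1$ is bounded away from zero because $n^{-1}\sum_i\ell_i^2=1/v$.
\end{proof}

The last theorem justifies Step 2. It also compares SLC with the oracle interval $a^T\beta_n^M\pm z(a^T\Sigma a/n)^{1/2}$, which uses the true sandwich.

\begin{theorem}\label{thm3}
Under Assumptions 1 to 3, the SLC interval has coverage $1-\alpha+\Ot(n^{-1})$. If $\mathcal L$ is its length divided by that of the oracle interval, then
\[
E\min(\mathcal L,2)=1-\frac1{2\sqrt n}\Big(K_1\sqrt\sigma-\frac{z^2K_2}{\sqrt\sigma}\Big)+\Ot(n^{-1}).
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{ends} and \ref{smooth} and by \eqref{twoscale}, the coverage is
\[
1-\alpha+\ep z\phi(z)\kappa-\frac z{2n}\sum_iE_Q\big[U\,\Psi_h(m_\sigma,zU)\,J_{i,\zeta_i}\big](L)+\Ot(\ep^2).
\]
By \eqref{qint}, $\int J_{i,u}(L_w)\,du=\omega_ir_i\sqrt{\sigma/\pi}$ up to a negligible error when $|w|\le\lambda^{2/3}$. Lemma \ref{expand}(c) and \eqref{kappa} show that the subtracted term is $\ep z\phi(z)\kappa+\Ot(\ep^2)$. This proves the first claim.

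W.o.p., $\mathcal L=U+\ep F_-+R_{\rm SLC}/2+\Ot(\ep^2)<2$. Lemmas \ref{expand} and \ref{gauss}, applied under $P$, give $EU=1+\ep(K_3-K_2)/(2\sqrt\sigma)$, $\ep EF_-=0$ and $ER_{\rm SLC}=-\ep\kappa$, each up to $\Ot(\ep^2)$. Substituting \eqref{kappa} proves the second claim.
\end{proof}

The proof for SLQR, with $U\equiv1$ and $F_\pm=0$, shows that the oracle interval has coverage $1-\alpha+o(n^{-1/2})$ under Assumptions 2 to 4. So, for any fixed $\sigma>\limsup z^2K_2/K_1$, SLC matches the oracle's coverage to this order and has smaller truncated mean length. The remainders are not claimed to be uniform as $\sigma\to\infty$.

\begin{remark}[On a prior for the scale]
All bounds are uniform for $\sigma$ in a compact subset of $(0,\infty)$. The $\sigma$-derivatives of $m_\sigma$ and $U$ are regular, and w.o.p.\ they are negligible at $L_W$, hence $\Ot(\ep^{1/2})$ at $L$. By Lemmas \ref{ends} and \ref{smooth}, the expansions for SLBA and SLQR therefore hold with remainder $o(n^{-1/2})$ for any random scale $\hat\sigma$ such that $P(|\hat\sigma-\sigma|>n^{-0.3})=o(n^{-1/2})$.

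This covers an independent inverse gamma $(a_0,b_0)$ prior on the scale, with its posterior mean used to define $V_n^{-1}$. Put $n'=n+a_0$ and $\hat\sigma=\{b_0+\sum_i\rho_\tau(Z_i)\}/n'$. Integrating out the scale replaces $e^{-L/\sigma}$ by $\{1+L/(n'\hat\sigma)\}^{-n'}$. On the event of Lemma \ref{local}(a), and for $\hat\sigma$ close to $\sigma$, this equals $\exp\{-L/\hat\sigma+\Ot(\ep^2)\}$ on $\B$ and has negligible moments outside. The posterior mean of the scale is then $\hat\sigma+\Ot(\ep^2)$. If $\sup_iE|Z_i|^3<\infty$, Rosenthal's inequality gives the required probability bound with $\sigma=n^{-1}\sum_iE\rho_\tau(Z_i)$.
\end{remark}

\section{Examples and Comparison with Simulations}\label{examples}
If $B>0$, the leading error of SLBA vanishes at exactly one scale, $\sigma^*=B/K_1$. SLBA undercovers below this scale and overcovers above it. Its leading error is smaller in absolute value than that of SLQR exactly when $\sigma<2\sigma^*$. If $B<0$, both methods overcover at every scale, and SLQR is the more accurate.

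Suppose that all $f_i$ equal $f$. Put $u_i=\sqrt v\,\ell_i$ and $\varrho_i=(x_i^TS_n^{-1}x_i)^{1/2}$, and denote averages over $i$ by bars. Then
\[
K_1=\frac{\sqrt f}{v\sqrt\pi}\,\overline{u^2\varrho},\qquad
\frac B{K_1}=\frac v{2f}\Big(\frac{1+z^2}{p_*}-1\Big),\qquad
p_*=\frac{\overline{u^2\varrho}}{\overline{u^4/\varrho}} .
\]
For one sample, $p_*=1$ and $\sigma^*=z^2v/(2f)$. For a coefficient in an orthogonal design with entries $\pm1$, we have $p_*=p$. At the 95\% level $1+z^2\approx4.84$. In such designs SLQR therefore undercovers for $p\le4$, and for $p\ge5$ it is more accurate than SLBA at every scale.

We have not run new simulations, but Table 1(a) of Sriram (2015) allows a rough check. It has $n=2000$, $\sigma=1$ and a nearly flat prior. In his design $\overline{u^2\varrho}$ is roughly 2 for each coefficient. The predicted excess coverage of SLBA over SLQR is then about 0.9 percentage points for his Model 1. For Model 2 it is about 1.3 points at $\tau=0.25$ and 0.8 at $\tau=0.75$. These predictions average about 1.0, and the twelve reported differences also average 1.0. His heteroscedastic Models 3 and 4 have much smaller densities. There the prediction is about 0.3 and the reported average is $-0.2$. With 200 replications and rounded entries, these figures can indicate only the order of magnitude.

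\section*{Appendix}

\begin{proof}[{\bf Proof of Lemma \ref{local}}]
Hoeffding's inequality bounds $W$. Each index is near with probability $O(\lambda\ep)$, so Bernstein's inequality bounds the number of near indices. Let $G(\theta)=\ep\sum_ix_i\{I(\zeta_i\le x_i^T\theta)-\tau\}$. We claim that w.o.p., for all $\theta,\theta'\in\B$,
\begin{equation}\label{incr}
|G(\theta)-G(\theta')-V(\theta-\theta')|\le\lambda^C\big(\sqrt{\ep|\theta-\theta'|}+\ep\big).
\end{equation}
For a fixed pair, $G(\theta)-G(\theta')$ has mean $V(\theta-\theta')+\Ot(\ep)$, variance $O(\ep|\theta-\theta'|)$ and summands of size $O(\ep)$. Bernstein's inequality with exponent $\lambda^2$ gives \eqref{incr} on an $\ep$-net of $\B$ of polynomial size. At a net point $\theta$, the number of $i$ with $|\zeta_i-x_i^T\theta|\le M\ep$ has mean $O(1)$. W.o.p.\ it is at most $\lambda^2$ at all net points. This extends \eqref{incr} to $\B$. It also shows that every subgradient of $L$ at $\theta\in\B$ is $G(\theta)+\Ot(\ep)$.

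Since $L(\theta)-L_W(\theta)=\int_0^1\theta^T\{G(u\theta)-G(0)-uV\theta\}\,du$, the bound on $L-L_W$ follows. Thus $L\ge c\lambda^2$ on the boundary of $\B$. Convexity and $L(0)=0$ complete (a).

It follows that $\hat\theta\in\B$ and $G(\hat\theta)=\Ot(\ep)$. Applying \eqref{incr} to $(\hat\theta,0)$ gives the first part of (b). The resampled estimator $\hat\theta'$ also satisfies $G(\hat\theta')=\Ot(\ep)$ w.o.p., because resampling changes $G$ by at most $M\ep$. Applying \eqref{incr} to $(\hat\theta,\hat\theta')$ gives the second part.

For (c), $G$ has mean zero under the density proportional to $e^{-L/t}$ on $\R^p$, by integration by parts. By (a), $\langle G\rangle_{L,t}$ is therefore negligible. As $\sup_\B|L-L_W|/t\to0$, the density on $\B$ is at most twice that of $N(V^{-1}W,tV^{-1})$. Hence $\langle|\theta-\hat\theta|^{1/2}\rangle_{L,t}=O(t^{1/4})$. Now average $G(\theta)-G(\hat\theta)-V(\theta-\hat\theta)$ and use \eqref{incr}.
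\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{expand}}]
Put $W_i=\ep\psi_ix_i$. Let $R_i(\theta)$ be $\ep\int_0^{x_i^T\theta}\{I(\zeta_i\le u)-I(\zeta_i\le0)\}\,du$ minus its mean. By Assumption 3, on $\B$,
\[
L=L_W+b+\sum_iR_i,\qquad b(\theta)=\frac\ep{6n}\sum_ip_i'(0)(x_i^T\theta)^3+\Ot(\ep^2),
\]
where $b$ is non-random. In supremum norm, $\|R_i\|$ is $\Ot(\ep)$ for near $i$ and $\Ot(\ep^2)$ for far $i$. Thus $E\|R_i\|^k=\Ot(\ep^{k+1})$ for $k\ge1$. By Lemma \ref{local}(a), also $E\|\sum_iR_i\|^4=\Ot(\ep^2)$. With $\Gamma_k(w)=D^kF(L_w+b)$, Taylor's formula gives
\[
EF(L)=\sum_{k=0}^3\frac1{k!}\sum_{i_1,\dots,i_k}E\,\Gamma_k(W)[R_{i_1},\dots,R_{i_k}]+\Ot(\ep^2).
\]

Suppose an index $i$ occurs exactly once in a term. The same term with $W-W_i$ in place of $W$ has mean zero, and subtracting it gains a factor $\Ot(\ep)$. This differencing can be applied to all such indices in turn. After summation, an index of multiplicity one therefore contributes a factor $\Ot(n\ep^3)=\Ot(\ep)$. An index of multiplicity $k\ge2$ contributes $\Ot(\ep^{k-1})$. Consequently
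\[
EF(L)=E\Gamma_0(W)+\sum_iE\,\Gamma_1(W)[R_i]+\frac12\sum_iE\,\Gamma_2(W)[R_i,R_i]+\Ot(\ep^2).
\]
In the $i$th summands, expand about $W-W_i$, use independence, and then restore $W$. Each operation costs $\Ot(\ep^4)$. The two sums become $\frac12E\Gamma_2(W)[\mathcal C]+\Ot(\ep^2)$, where
\[
\mathcal C(\theta,\theta')=\mathrm{Cov}\{L(\theta),L(\theta')\}-v\,\theta^TS_n\theta'.
\]
For $|u|,|u'|\le M\lambda$,
\[
\mathrm{Cov}\{I(\zeta_i\le u),I(\zeta_i\le u')\}=v+\ep f_i\big\{-\tfrac12|u-u'|+(\tfrac12-\tau)(u+u')\big\}+\Ot(\ep^2).
\]
Integrating in $u$ and $u'$, we obtain
\[
\mathcal C(\theta,\theta')=\ep\{\K(\theta,\theta')-\K(\theta,0)-\K(0,\theta')+\K'(\theta,\theta')\}+\Ot(\ep^2),
\]
where $\K'$ is a homogeneous cubic polynomial with bounded coefficients. The two middle terms are annihilated by $D^2F$, because $F$ ignores constants.

For $\Gamma$ that is $\Ot(1)$ together with its derivatives, Lindeberg's replacement of the $W_i$ by normal vectors gives $E\Gamma(W)=E\Gamma(N)+\Ot(\ep)$. The same holds for the partly replaced sums. Expanding one order further and applying this bound to the third derivatives yields
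\begin{equation}\label{lind}
E\Gamma(W)=E\Gamma(N)+\tfrac16E\nabla^3\Gamma(N)\Big[\sum_iEW_i^{\otimes3}\Big]+\Ot(\ep^2)=E\Gamma(N)+\Ot(\ep).
\end{equation}
Collecting terms,
\[
EF(L)=EF(L_N)+E\Big\{DF[b]+\frac\ep2D^2F[\K+\K']+\frac\ep6D^3F[\K'']\Big\}(L_N)+\Ot(\ep^2),
\]
where $\K''$ is trilinear with bounded coefficients. This proves (a). The kernels $\K'$ and $\K''$, and the leading part of $b$, change sign when all their arguments do. Also $L_w(-\theta)=L_{-w}(\theta)$, and $N$ is symmetric. These three contributions therefore vanish for even $F$, which proves (b).

For (c), let $L^{(i)}$ be $L$ with $Z_i$ resampled. Then $\|L-L^{(i)}\|=\Ot(\ep)$, and $i$ is near with probability $\Ot(\ep)$. Hence
\[
EF_{i,\zeta_i}(L)=EF_{i,\zeta_i}(L^{(i)})+\Ot(\ep^2)=\int_{-M\lambda}^{M\lambda}\ep p_i(\ep u)\,EF_{i,u}(L)\,du+\Ot(\ep^2).
\]
Apply (a) and $p_i(\ep u)=f_i+\Ot(\ep)$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{gauss}}]
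Put $\mu=V^{-1}w$. Every quantity in the statement is built from integrals of functions of polynomial growth against $N(\mu,tV^{-1})$ or $N(\mu,\sigma V^{-1})$, restricted to $\B$. As $|\mu|=O(\lambda^{2/3})$, removing the restriction has a negligible effect. On $\R^p$, Gaussian integration by parts gives
\[
Dm_t[h]=-a^TV^{-1}E\nabla h,\qquad DA[h]=-V^{-1}(E\nabla^2h)V^{-1},\qquad DU[h]=-a^T\Sigma\,(E\nabla^2h)V^{-1}a.
\]

For independent draws $\theta,\theta'$ at scale $t$, the variable $y=x_i^T(\theta-\theta')$ is $N(0,2tr_i^2)$. The second, third and fourth derivatives of $|y|^3/12$ are $|y|/2$, $\mathrm{sign}(y)/2$ and the Dirac mass at zero. Their expectations are $r_i\sqrt{t/\pi}$, $0$ and $1/(2r_i\sqrt{\pi t})$. The middle one remains zero when the two draws have different scales. Each derivative in $\theta'$ carries a minus sign. This proves the three formulas for tensor products, and also gives
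\begin{equation}\label{DA}
(DA\otimes DA)[\K]=\frac1n\sum_i\frac{f_i\,(V^{-1}x_ix_i^TV^{-1})^{\otimes2}}{2r_i\sqrt{\pi\sigma}} .
\end{equation}

The reflection $\theta\mapsto2\mu-\theta$ preserves $\K$ and the normal law, and changes the sign of $\theta-\mu$. So the second derivative of the mean vector, applied to $\K$, is zero for every $w$. In particular $D^2m_t[\K]=0$. At scale $\sigma$, $A(L_w+h)$ is the Jacobian in $w$ of the mean vector at $L_w+h$. Differentiating in $w$ therefore gives $D^2A[\K]=0$. Since $U^2=v\,a^TAS_nAa$, \eqref{DA} yields $D^2(U^2)[\K]=2K_3/\sqrt\sigma$. The identity $D^2(U^2)=2\,DU\otimes DU+2UD^2U$ finishes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{ends}}]
Work on the event of Lemma \ref{local}, and let $g=\nabla\log\pi_0(\beta_0)$. On $\B$, the prior is proportional to $\exp\{\ep g^T\theta+\Ot(\ep^2)\}$. The complement of $\B$ contributes negligibly to all posterior moments. Up to $\Ot(\ep^2)$, the local posterior mean of $a^T\theta$, the matrix $V_n^{-1}$ and the $q_i$ are thus obtained from $L+\ep h$ on $\B$, where $h(\theta)=-\sigma g^T\theta$. Also $A(L)=V^{-1}+\Ot(\ep^{1/2})$, so the modification of $s$ and $\omega_i$ has no effect.

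Consider a normal likelihood for $\theta$ with centre $\mu=O(\lambda^{2/3})$ and covariance $\Sigma'=\Sigma+o(1)$. Its posterior is within $\Ot(\ep^2)$ of $N(\mu+\ep\Sigma'g,\Sigma')$ in total variation. The credible interval therefore has endpoints
\[
a^T\mu+\ep a^T\Sigma'g\pm z(a^T\Sigma'a)^{1/2}+\Ot(\ep^2).
\]
Take $F_-=DU[h]$. Let $F_+$ be $Dm_\sigma[h]$ for Wald and IJ, $a^T\Sigma(A)g$ for SLQR, and the sum of the two for SLBA and SLC. The parities are as claimed because $h$ is odd. This proves the lemma when $R=0$.

For SLC, $q_i(1-q_i)$ is negligible for far $i$. Replacing $L+\ep h$ by $L$ changes each of the $\Ot(1/\ep)$ remaining terms by $\Ot(\ep)$. Hence $k_n=n^{-1}\sum_iJ_{i,\zeta_i}(L)+\Ot(\ep^2)=\Ot(\ep)$. Expanding $e^{-k_n/2}$ gives $R_{\rm SLC}$.

For IJ, $\sqrt n\sum_i\gamma_i=\sigma^{-1}\mathrm{Cov}_{\Pi_n}(a^T\theta,L)=\Ot(1)$. The local IJ variance is therefore
\[
n\sum_i\gamma_i^2+\Ot(\ep^2)=\frac1n\sum_i\big[\psi_i^2(x_i^TAa)^2+J'_{i,\zeta_i}\big](L+\ep h)+\Ot(\ep^2).
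\]
Now $\psi_i^2=v+(2\tau-1)\psi_i$, and $n^{-1}\sum_i\psi_ix_ix_i^T=\Ot(\ep)$ w.o.p. So the variance equals $U(L+\ep h)^2+U(L)R_{\rm IJ}+\Ot(\ep^2)$, with $R_{\rm IJ}=\Ot(\ep)$. Take square roots.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{smooth}}]
\emph{Construction of $Q$.} For small fixed $\eta$, consider a variable $Z'$ with density $b_0+b_1y$ on $[-\eta,\eta]$, with its remaining mass at $\pm2\eta$, and with $P(Z'\le0)=b_2$. Add independent $N(0,\nu^2)$ noise. The density, its derivative and the distribution function of the sum at zero form an affine function of $(b_0,b_1,b_2)$. This function tends to the identity as $\nu\to0$. For small fixed $\nu$, each triple $(f_i,p_i'(0),\tau)$ thus has a nearby preimage, and by Assumption 3 that preimage defines a probability law for every $i$. Let $\tilde p_i$ be the density of the resulting sum, and let $Q$ be the product law.

\emph{Smoothing under $Q$.} Let $T^e\pm H^e$ be the local interval computed with the prior $e^{g^T\beta}$. For large $n$ its Step 1 posterior is proper for every data set, because $L$ grows at least at rate $c\sqrt n|\theta|$. The proof of Lemma \ref{ends} applies to this prior, so $(T^e,H^e)=(T,H)+\Ot(\ep^2)$ w.o.p. The translation $\zeta_i\mapsto\zeta_i+x_i^Tu$ adds exactly $a^Tu$ to $T^e$ and leaves $H^e$ unchanged.

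Project the normal noise vector onto the column space of the design. This projection is independent of the rest of the data, and it acts as such a translation with $u\sim N(0,\nu^2S_n^{-1})$. Thus $T^e=T'+\xi$, where $\xi\sim N(0,\nu^2a^TS_n^{-1}a)$ is independent of $(T',H^e)$. It follows that $T^e\pm H^e$ have uniformly bounded densities. By \eqref{band},
\[
Q(|T^e|\le H^e)=E_Q\Psi(T,H)+\Ot(\ep^2).
\]

\emph{Return to $P$.} Call a point of $\B$ a vertex if it solves $x_i^T\theta=\zeta_i$ for $p$ linearly independent $x_i$. These indices are necessarily near. Let $\hat\theta^\circ$ be the lexicographically first minimizer of $L$ among the vertices, or zero if there are none. Then $\hat\theta^\circ=\hat\theta$ w.o.p. With this substitution, either endpoint $X=T\pm H$ is a function of the reduced data. Let $X^e=T^e\pm H^e$ be the corresponding endpoint.

Let $1+\delta_i$ be the likelihood ratio of $P$ to $Q$ for the $i$th reduced observation. Since $p_i(y)-\tilde p_i(y)=O(y^2)$ and the two laws agree on $\{Z_i\le0\}$, $\delta_i$ is $\Ot(\ep^2)$ for near $i$ and $\Ot(\ep^3)$ for far $i$. Thus $E_Q\delta_i=0$, $E_Q|\delta_i|=\Ot(\ep^3)$ and $\sum_iE_Q\delta_i^2=\Ot(\ep^3)$. By orthogonality, $\prod_i(1+\delta_i)-1-\sum_i\delta_i$ has $L^2(Q)$ norm $\Ot(\ep^3)$. Uniformly in $y$,
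\[
P(X\le y)-Q(X\le y)=\sum_iE_Q\,\delta_iI(X\le y)+\Ot(\ep^3).
\]
Let $X_i^e$ be $X^e$ with $Z_i$ resampled. It is independent of $\delta_i$, and $X-X_i^e=\Ot(\ep)$ w.o.p.\ by Lemmas \ref{local}(b) and \ref{ends}. Subtracting $I(X_i^e\le y)$ from the indicator bounds the $i$th summand, up to a negligible term, by
\[
E_Q|\delta_i|\cdot Q\{|X_i^e-y|\le\Ot(\ep)\}=\Ot(\ep^4).
\]
Hence $P(X\le y)=Q(X^e\le y)+\Ot(\ep^2)$. The function $Q(X^e\le y)$ is uniformly Lipschitz in $y$. By Lemma \ref{ends}, the same relation therefore holds for the actual endpoint, with weak or strict inequality. Both assertions follow.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{anc}}]
All expectations are under $Q$. Put $\hat m=a^T\hat\theta$. Since $\Psi_y(\cdot,z)$ is odd and $O(\lambda)$, the Stein equation $\chi'(y)-y\chi(y)=\Psi_y(y,z)$ has a solution with $\chi$, $\chi'$ and $y\chi(y)$ all $O(\lambda)$ (Stein, 1986).

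Let $\Delta^e$ be $\Delta$ with $m_t$ computed over $\R^p$. The two differ negligibly w.o.p. The translation $\zeta_i\mapsto\zeta_i+yc_i$ leaves $\Delta^e$ unchanged and adds $y\,a^T\Sigma a=y$ to $\hat m$. Differentiating the translated product density at $y=0$ gives
\[
E\,\Delta^e\chi'(\hat m)=E\,\Delta^e\chi(\hat m)\,\mathcal S,\qquad \mathcal S=-\ep\sum_ic_i\frac{\tilde p_i'(Z_i)}{\tilde p_i(Z_i)} .
\]
The normal component justifies the differentiation and bounds each Fisher information by $\nu^{-2}$, so $E\mathcal S^2=O(1)$.

Let $\Xi$ be $\Delta\chi(\hat m)$ computed with $\hat\theta^\circ$. With negligible error, we may replace $\Delta^e\chi(\hat m)$ by $\Xi$, and then $\mathcal S$ by its conditional mean given the reduced data. For far $i$, integrating $\tilde p_i'$ over a tail shows that the conditional mean of $-\tilde p_i'/\tilde p_i$ is $f_i\psi_i/v+\Ot(\ep)$. For near $i$ it is $O(1)$. So the conditional mean of $\mathcal S$ differs from $\ep\sum_if_ic_i\psi_i/v$ by a sum of independent centred terms of total variance $\Ot(\ep)$. Also $\hat m=\ep\sum_i\ell_i\psi_i+\Ot(\ep^{1/2})$ w.o.p. Therefore
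\begin{equation}\label{stein}
E\,\Delta\Psi_y(\hat m,z)=E\Big[\Xi\,\ep\sum_ie_i\psi_i\Big]+\Ot(\ep^{1/2}),\qquad e_i=\frac{f_ic_i}v-\ell_i .
\end{equation}
The logarithmic exponent here is free of $j$. Since $V\Sigma=vS_nV^{-1}$, we have $\sum_ie_ix_i=0$. Under Assumption 4(a), $e_i$ is also a linear function of $x_i$. Then all $e_i$ vanish and the proof is complete.

Suppose Assumption 4(b) holds. Condition on the set of near indices and on their errors, and assume that there are $\Ot(1/\ep)$ of them. For far $i$, the variables $I_i=I(Z_i\le0)$ are independent Bernoulli with means $\tau_i=\tau+\Ot(\ep)$. Put
\[
\mathcal E=\ep\sum_{\rm far}e_i(\tau_i-I_i),\qquad Y=\sum_{\rm far}I_ix_i\in\mathbb Z^k\times\R^{p-k}.
\]
Unconditionally, $\mathcal E-\ep\sum_ie_i\psi_i$ is a sum of independent centred terms of total variance $\Ot(\ep)$. Conditionally, $L$ equals a fixed function plus $\ep Y^T\theta$ on $\B$, which defines $\Xi=\Xi(Y)$ for every value of $Y$. By \eqref{stein}, it suffices to prove the conditional bound $E\,\Xi(Y)\mathcal E=\Ot(\ep)$.

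As in Portnoy (2012), we add a small perturbation. Let $Y^*=Y+(0,n^{-4p-4}\vartheta)$, where $\vartheta\in\R^{p-k}$ is independent, has a finite mean, and has characteristic function supported in $[-1,1]^{p-k}$. If $k=p$, take $Y^*=Y$. Put $\varphi_i(\xi)=1-\tau_i+\tau_ie^{\mathrm i\xi^Tx_i}$, so that $|\varphi_i|^2=1-4\tau_i(1-\tau_i)\sin^2(\xi^Tx_i/2)$. By Assumptions 2 and 4(b), the product of $|\varphi_i|$ over all far indices, or all but one, is at most $\exp\{-cn\min(|\xi|^2,1)\}$ on the frequency range of $Y^*$. Fourier inversion shows that $Y^*$ has density $O(\ep^p)$ with respect to counting measure times Lebesgue measure. Further,
\[
E\,\mathcal Ee^{\mathrm i\xi^TY}=\ep\sum_{i\ \rm far}e_i\tau_i(1-\tau_i)(1-e^{\mathrm i\xi^Tx_i})\prod_{l\ne i,\ l\ \rm far}\varphi_l(\xi).
\]
Because $\sum_{\rm far}e_i\tau_i(1-\tau_i)x_i=\Ot(1/\ep)$, this is $\Ot(|\xi|+|\xi|^2/\ep)e^{-cn|\xi|^2}$ for small $|\xi|$. It is exponentially small on the rest of the range. So the signed measure $E[\mathcal E;Y^*\in\cdot\,]$ has density $\Ot(\ep^{p+1})$.

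The ball of radius $\lambda/\ep$ about $EY$ has measure $\Ot(\ep^{-p})$ and contains $Y^*$ with probability $1-O(n^{-2})$. As $|\mathcal E|=O(1/\ep)$, we obtain $E\,\Xi(Y^*)\mathcal E=\Ot(\ep)$.

It remains to remove the perturbation, which has size at most $n^{-2p-2}$ with probability $1-O(n^{-2})$. There are at most $n^p$ vertices, so $\hat\theta^\circ$ is determined by the signs of at most $n^{2p}$ affine functions of $Y$. Those that do not involve the last $p-k$ coordinates are unaffected. Any other can change sign only if those coordinates of $Y^*$ lie within $n^{-2p-2}$ of a hyperplane determined by the first $k$. By the density bound, the total probability of this is $\Ot(n^{-2})$. Outside these events, $|\Xi(Y)-\Xi(Y^*)|\le n^{-2}$ for large $n$, since $m_t$ is regular. Hence $E\,\Xi(Y)\mathcal E=\Ot(\ep)$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
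Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. \emph{J. Econometrics} 115, 293--346.

Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. \emph{Ann. Statist.} 12, 261--268.

Giordano, R. and Broderick, T. (2024). The Bayesian infinitesimal jackknife for variance. arXiv:2305.06466.

Hall, P. and Martin, M. A. (1991). On the error incurred using the bootstrap variance estimate when constructing confidence intervals for quantiles. \emph{J. Multivariate Anal.} 38, 70--81.

Hall, P. and Sheather, S. J. (1988). On the distribution of a Studentized quantile. \emph{J. R. Stat. Soc. B} 50, 381--391.

Horowitz, J. L. (1998). Bootstrap methods for median regression models. \emph{Econometrica} 66, 1327--1351.

Ji, F., Lee, J. and Rabe-Hesketh, S. (2024). Valid standard errors for Bayesian quantile regression with clustered and independent data. arXiv:2407.09772.

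Kaplan, D. M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. \emph{Econometric Theory} 33, 105--157.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Li, Y. and He, X. (2021). Posterior inference for quantile regression: adaptation to sparsity. arXiv:2111.00642.

M\"uller, U. K. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. \emph{Econometrica} 81, 1805--1849.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40, 1714--1736.

Sriram, K. (2015). A sandwich likelihood correction for Bayesian quantile regression based on the misspecified asymmetric Laplace density. arXiv:1502.06481.

Stein, C. (1986). \emph{Approximate Computation of Expectations.} Institute of Mathematical Statistics.

Whang, Y.-J. (2006). Smoothed empirical likelihood methods for quantile regression models. \emph{Econometric Theory} 22, 173--205.

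Yang, Y., Wang, H. J. and He, X. (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. \emph{Int. Stat. Rev.} 84, 327--344.

Yu, K. and Moyeed, R. A. (2001). Bayesian quantile regression. \emph{Statist. Probab. Lett.} 54, 437--447.
\par}
\end{document}
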